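\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage{enumitem}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{informaltheorem}{Informal Theorem}

\newcommand{\calH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\spanop}{\operatorname{span}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tc}{\widetilde c}

\title{The Price of a First-Order Oracle in Defensive Boosting}
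\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Defensive Booster of Noarov and Roth is deterministic, runs a single
online weak learner, and has cumulative Brier regret $O(\sqrt{1+L})$ against
any predictor of loss $L$ in the norm-bounded span of the weak class. It needs
a weak learner with a \emph{second-order} regret bound. We determine what is
possible when the weak learner promises only the ordinary bound of
$O(\sqrt n)$ after $n$ updates.

For deterministic boosters that run $k$ copies of such a learner and update
each at most once per round, the optimal regret is
$\Theta(L^{1/(2-2^{-k})})$, with constants independent of $k$. The exponents
are $2/3,\,4/7,\,8/15,\ldots$, and replacing one second-order learner over $T$
rounds takes $\log_2\log_2T\pm O(1)$ ordinary ones. With a single copy,
$O(\sqrt T)$ regret forces a weak-to-strong rate of $1/(\gamma^2\eps^2)$ for
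small edges $\gamma$, in place of $1/(\gamma^2\eps)$. Our optimal algorithm
uses its extra copies only to derandomize a subsampling step. As a result, a
randomized booster recovers the second-order rates in expectation with one
copy, against adaptive adversaries. For real-valued outcomes, no number of
copies and no randomization recovers them: the optimal realizable loss rises
from $O(1)$ to $\Theta(\log T)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An online forecaster repeatedly sees a context $x_t$, reports a probability
$p_t$, and then learns an outcome $Y_t\in\{0,1\}$ chosen by an adversary. Its
cumulative Brier loss over $T$ rounds is $Q=\sum_t(Y_t-p_t)^2$. In online
boosting the forecaster has black-box access to a learning algorithm, the
\emph{oracle}, for a weak class $\calH$ of $[-1,1]$-valued functions. It trains
the oracle by sending it contexts with real coefficients, and the oracle
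promises low regret for the resulting linear gains. That promise comes in two
strengths.

A \emph{second-order} oracle has regret proportional to the Euclidean norm of
the coefficients, so small coefficients cost little. From one such oracle, the
Defensive Booster of \citet{NR26} obtains two guarantees. Its regret is
$O(\sqrt{1+L})$ against every predictor of cumulative loss $L$ in the
norm-bounded span of $\calH$. And if every $O(\eps)$-smooth reweighting of the
transcript admits a weak hypothesis of edge $\gamma$, its average error is at
most $\eps$ after $O(1/(\gamma^2\eps))$ rounds. The algorithm is deterministic
and has no ensemble.

A \emph{first-order} oracle has regret $O(\sqrt n)$ after $n$ updates, however
small their coefficients are. This is the standard no-regret guarantee. Noarov
and Roth remark that it would degrade their rate to $1/(\gamma^2\eps^2)$. The
remark concerns their analysis, and leaves open whether another booster could
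do without the stronger assumption.

\emph{Which guarantees of defensive boosting can be obtained from a
first-order oracle, and how many copies of that oracle do they take?}

\subsection{Our results}

We consider boosters that hold $k$ copies of a first-order oracle. As in the
Defensive Booster, each copy receives at most one update per round. The booster
may skip updates, restart copies, and do any amount of side computation. Put
\[
  \alpha_k=\frac{1}{2-2^{-k}}=\frac{2^k}{2^{k+1}-1}.
\]
In the informal statements, the oracle's regret constant and the comparator's
norm are fixed.

\begin{informaltheorem}[Optimal regret with $k$ copies;
Theorems~\ref{thm:span} and~\ref{thm:lower}]
A deterministic $k$-copy algorithm, the \emph{Cascade Booster}, has regret
$O((1+L)^{\alpha_k})$ against every span comparator of loss $L$. Every
deterministic $k$-copy booster can be forced to have regret
$\Omega(L^{\alpha_k})$ against a comparator of loss $O(L)$, even when
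$|\calH|\le4$. Neither constant depends on $k$.
\end{informaltheorem}

Thus no fixed number of copies attains the square-root rate. The threshold is
$\log_2\log_2T$ copies, up to an additive constant. At that size the Cascade
Booster recovers the whole certificate of Noarov and Roth, including the
hard-core property of its mistake weights (Corollaries~\ref{cor:full}
and~\ref{cor:copies}).

One could ask for less, namely regret $O(\sqrt T)$ together with the
$1/(\gamma^2\eps)$ rate. One copy can provide either of these. We show that it
cannot provide both, so the degradation noted by Noarov and Roth applies to
every deterministic booster with a single learner.

\begin{informaltheorem}[One copy cannot give both rates;
Corollary~\ref{cor:one} and Proposition~\ref{prop:two}]
A deterministic one-copy booster with regret $O(\sqrt T)$ can have error
$\Omega(\eps)$ after $1/(\gamma^2\eps^2)$ rounds, although every reweighting
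has edge at least $\gamma$. This holds whenever $\gamma$ is at most a small
constant times $\eps$. Two copies suffice for both rates.
\end{informaltheorem}

Randomization removes both obstructions for binary outcomes. For real-valued
outcomes a different obstruction remains.

\begin{informaltheorem}[Randomization and real outcomes;
Theorems~\ref{thm:random} and~\ref{thm:real}]
For binary outcomes, a randomized one-copy booster has the rates of the
Defensive Booster in expectation, against adaptive adversaries. For outcomes in
$[0,1]$ that a span comparator predicts exactly, the optimal cumulative loss is
$\Theta(\log T)$, even with randomization and unlimited copies. One
second-order oracle gives $O(1)$.
\end{informaltheorem}

The lower bounds concern black-box access with a limit on updates per round.
Appendix~\ref{app:repeat} examines that limit. Polylogarithmically many updates
per round still require $(1-o(1))\log_2\log_2T$ copies, while two copies suffice
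if the limit is removed altogether.

\subsection{Technique: letting the oracle audit its own subsample}

\paragraph{Rare events produce many small residuals.}
Suppose that only $L\ll T$ outcomes equal one. A good forecaster then has about
$L$ large residuals and about $T$ tiny ones. The tiny residuals matter, because
together they balance the large ones. Sending them all to a first-order oracle
costs $\sqrt T$. The usual remedy is to round each tiny residual at random,
either to zero or up to a threshold $\delta_1$, and to skip the zeros. A
deterministic booster has to certify in some other way that the rounds it keeps
are representative for a class that it cannot see.

\paragraph{A cascade of copies.}
A second copy of the oracle can supply this certificate. We send it the rounding
errors, and choose the roundings so that it gains almost nothing. Its regret
bound then shows that no hypothesis correlates with those errors. The second
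copy also faces many tiny coefficients, so we round its input at a finer
threshold $\delta_2$, pass the new errors to a third copy, and continue. Copy
$j$ handles about $L/\delta_j$ terms of size at most $\delta_{j-1}$, at a cost
of $\delta_{j-1}\sqrt{L/\delta_j}$. If each copy may cost $R\sqrt L$, we can take
$\delta_j\approx\delta_{j-1}^2/R^2$. Curvature of the Brier loss absorbs the last
rounding error at a cost of $\delta_kL$. Balancing these costs gives $\alpha_k$.

\paragraph{The same squaring gives the lower bound.}
We run the booster with an oracle that ignores contexts. Afterwards we construct
a useful hypothesis against which this oracle happened to have low regret. The
hypothesis raises a constant forecast by $\theta$ on a set $U$ containing all
positive rounds. A copy could notice this only if it had fewer than about
$(\theta|U|)^2$ updates. In that case we add all of its rounds to $U$, and the
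hypothesis looks constant to it. Each addition roughly squares the size of $U$,
and there are at most $k$ additions. Carrying this out separately in about
$1/\theta$ time windows handles restarts.

\paragraph{Organization.}
Section~\ref{sec:setting} fixes the model. Section~\ref{sec:algorithm} presents
the Cascade Booster and its certificate, and Section~\ref{sec:guarantees} derives
the upper bounds. Section~\ref{sec:lower} proves the lower bounds, and
Section~\ref{sec:related} covers related work. The appendices contain routine
proofs and treat repeated updates and real-valued outcomes.

\section{Setting and algorithmic ingredients}
\label{sec:setting}

The weak class $\calH$ consists of functions $\mathcal X\to[-1,1]$ and is closed
under negation. Write
\[
  \sigma_t=2Y_t-1,\quad \mu_t=2p_t-1,\quad c_t=Y_t-p_t,\quad
  Q=\sum_{t=1}^Tc_t^2,\quad W=\sum_{t=1}^T|c_t|.
\]
Thus $Q/T$ is the Brier score, $W/T$ is the randomized classification error, and
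$Q\le W$. For $\Lambda\ge1$, let $\spanop_\Lambda(\calH)$ be the set of finite
linear combinations of hypotheses whose coefficients have $\ell_1$ norm at most
$\Lambda$. A comparator $f$ in this set has loss
$L_f=\sum_t(Y_t-\frac{1+f(x_t)}2)^2$. With $g_t=(f(x_t)-\mu_t)/2$,
\begin{equation}
\label{eq:regret}
  Q-L_f=\sum_t(2c_tg_t-g_t^2)\le\sum_tc_t\bigl(f(x_t)-\mu_t\bigr).
\end{equation}
For $\rho,\gamma\in(0,1]$, the \emph{$(\rho,\gamma)$-smooth weak-learning
condition} holds if every $w\in[0,1]^T$ with $\sum_tw_t\ge\rho T$ satisfies
$\sup_{h\in\calH}\sum_tw_t\sigma_th(x_t)\ge\gamma\sum_tw_t$.

\begin{definition}[First-order oracle]
A \emph{history} is a list $(x_1,b_1),\ldots,(x_n,b_n)$ of contexts and
coefficients $b_s\in[-1,1]$. An \emph{oracle} maps a history and a context to an
answer in $[-1,1]$. Let $z_s$ be its answer on the first $s-1$ entries and the
context $x_s$. The oracle is \emph{first-order for $\calH$ with constant
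$a\ge1$} if, for every history,
\[
  \sup_{h\in\calH}\sum_{s=1}^nb_s\bigl(h(x_s)-z_s\bigr)\le a\sqrt n.
\]
\end{definition}

The second-order oracle of \citet[Definition~2.3]{NR26} has
$a_\calH(\sum_sb_s^2)^{1/2}+b_\calH$ on the right side.

\begin{definition}[$k$-copy booster]
\label{def:booster}
A $k$-copy booster holds $k$ histories, called \emph{copies}, which start empty.
On round $t$ it sees $x_t$ and each copy's answer at $x_t$, reports $p_t$, and
sees $Y_t$. It may then \emph{update} each copy at most once, by appending
$(x_t,b)$ for a coefficient $b$ of its choice. It may also \emph{reset} any copy
to the empty history. It learns about $\calH$ only through the oracle's answers.
\end{definition}

A query that is not followed by an update leaves the copy unchanged. Our lower
bounds allow the booster to know $T$, $a$, and the numerical parameters in the
statement being proved.

We use the root rule and scalar auditors of the Defensive Booster as a module.
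The proof of Theorem~3.3 of \citet{NR26} establishes the following inequalities
without any assumption on the oracle.

\begin{lemma}[Defensive rule; \citealp{NR26}]
\label{lem:rule}
There is a deterministic rule that receives advice $z_t\in[-1,1]$, reports $p_t$,
and guarantees, for all advice sequences and all outcomes $Y_t\in[0,1]$,
\[
  \sum_tc_tz_t\le4\sqrt Q+4\le6\sqrt{1+Q},
  \qquad
  \Bigl|\sum_tc_t\mu_t\Bigr|\le8\sqrt Q+8\le12\sqrt{1+Q}.
\]
\end{lemma}

Appendix~\ref{app:rule} recalls the argument. For binary outcomes,
$|c_t|=\sigma_tc_t=2c_t^2+\mu_tc_t$. The rule therefore gives
$W\le2Q+8\sqrt Q+8\le6Q+12$, and so
\begin{equation}
\label{eq:WQ}
  1+W\le13(1+Q).
\end{equation}
We will solve self-bounding inequalities as follows. For $x,y,A\ge0$ and
$0<\beta<1$,
\begin{equation}
\label{eq:solve}
  x\le y+A(1+x)^\beta
  \quad\Longrightarrow\quad
  1+x\le\max\bigl\{2(1+y),\,(2A)^{1/(1-\beta)}\bigr\}.
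\end{equation}
Indeed, if $1+x>2(1+y)$, then $(1+x)/2<x-y\le A(1+x)^\beta$.

\begin{definition}[Threshold rounding]
For $c\in[-1,1]$ and $\delta,\xi\in(0,1]$, let
\[
  [c]_{\delta,\xi}=\sgn(c)\,\max\{|c|,\delta\}\,\one\{\xi\delta\le|c|\}.
\]
\end{definition}

\begin{lemma}[Rounding properties]
\label{lem:round}
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $|c|\ge\delta$, then $[c]_{\delta,\xi}=c$. Otherwise
  $[c]_{\delta,\xi}\in\{0,\sgn(c)\delta\}$.
\item If $\delta'\le\delta$, then
  $|[c]_{\delta',\xi}-[c]_{\delta,\xi}|\le\delta$, and $[c]_{\delta',\xi}=0$
  implies $[c]_{\delta,\xi}=0$.
\item For uniform $\xi$, the variable $[c]_{\delta,\xi}$ is nonzero with
  probability $\min\{1,|c|/\delta\}$. It has mean $c$ and variance at most
  $\delta|c|$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|c|\ge\delta$, both roundings equal $c$. Otherwise both lie between $0$ and
$\sgn(c)\delta$, and $[c]_{\delta,\xi}$ is $\sgn(c)\delta$ times a Bernoulli
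variable of mean $|c|/\delta$. Finally, $\xi\delta'>|c|$ implies $\xi\delta>|c|$.
\end{proof}

\section{The Cascade Booster}
\label{sec:algorithm}

Fix $k\ge1$ and abbreviate $\alpha=\alpha_k\in(1/2,2/3]$. A parameter $R\ge2$
determines thresholds
\[
  \delta_j=4^{-j}R^{-2(2^j-1)},\qquad j=0,\ldots,k.
\]
They satisfy $\delta_0=1$ and, for $j\ge1$,
\begin{equation}
\label{eq:delta}
  \delta_j\le4^{-j-1},
  \qquad
  \frac{\delta_{j-1}}{\sqrt{\delta_j}}=4R\,2^{-j}.
\end{equation}
Consider a round with residual $c$ and oracle answers $z_1,\ldots,z_k$. For a
\emph{seed} $\xi\in(0,1]$, set
\[
  c^{(0)}=0,\qquad c^{(j)}=[c]_{\delta_j,\xi},\qquad
  d_j=c^{(j)}-c^{(j-1)}\qquad(1\le j\le k).
\]
The \emph{cascade update} sends the coefficient $d_j/\delta_{j-1}$ to every copy
$j$ with $c^{(j)}\ne0$. By Lemma~\ref{lem:round}(ii), these coefficients lie in
$[-1,1]$, and $d_j=0$ for the copies that are skipped. The increments add up to
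the \emph{rounded residual} $\tc=c^{(k)}$.

We want the seed to behave like a uniform one in three respects: the combined
gain of the copies, the mass of the rounded residual, and the number of updates.
The deviations form a vector $v(\xi)\in\R^{k+2}$ with coordinates
\[
  v^{\rm gain}=\sum_{j=1}^kd_jz_j-cz_1,\qquad
  v^{\rm mass}=|\tc|-|c|,\qquad
  v^{j}=\delta_j\one\{c^{(j)}\ne0\}-\min\{\delta_j,|c|\}.
\]

\begin{algorithm}[H]
\caption{Cascade Booster with $k$ copies}
\label{alg:cascade}
\begin{algorithmic}[1]
\State Begin a phase with budget $B=1$, empty copies, and $V=0\in\R^{k+2}$.
\For{$t=1,2,\ldots$}
  \State Query the copies at $x_t$ to get $z_{1,t},\ldots,z_{k,t}$.
  \State Give the advice $z_{1,t}$ to the defensive rule, report its forecast
         $p_t$, and observe $Y_t$.
  \State With $R=2B^{\alpha-1/2}$ and $c=c_t$, choose $\xi_t$ to minimize
         $\|V+v_t(\xi)\|_2$.
  \State Perform the cascade update with seed $\xi_t$, and add $v_t(\xi_t)$ to $V$.
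  \If{the sum of $|c_s|$ over the current phase is at least $B$}
    \State Begin a new phase: double $B$, reset all copies, and set $V=0$.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The function $v_t$ takes at most $k+1$ values, so the seed is found by
enumeration. The defensive rule is never restarted. The only parameter of the
algorithm is $k$.

\begin{lemma}[One round]
\label{lem:one-round}
For uniform $\xi$, we have $\E v(\xi)=0$ and $\E\|v(\xi)\|^2\le2|c|$.
\end{lemma}

\begin{proof}
Let $e_j=c^{(j)}-c$ for $j\ge1$. Then
\[
  v^{\rm gain}=e_1z_1+\sum_{j=2}^k(e_j-e_{j-1})z_j,
  \qquad v^{\rm mass}=\sgn(c)\,e_k.
\]
All coordinates have mean zero by Lemma~\ref{lem:round}(iii). Since
$|v^{\rm gain}|\le2\sum_j|e_j|$, Minkowski's inequality and \eqref{eq:delta} give
$(\E(v^{\rm gain})^2)^{1/2}\le2\sum_j\sqrt{\delta_j|c|}\le\sqrt{|c|}$. The other
coordinates have total variance at most
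$\delta_k|c|+\sum_{j\ge1}\delta_j|c|\le|c|$.
\end{proof}

\begin{lemma}[One phase]
\label{lem:phase}
Starting from empty copies, perform cascade updates with a fixed $R\ge2$ and
arbitrary seeds. Let $W'=\sum_t|c_t|$ and $V=\sum_tv_t(\xi_t)$, summed over these
rounds, and let $n_j$ be the number of updates of copy $j$. Then
$\delta_jn_j\le W'+\|V\|$, and every $h\in\calH$ satisfies
\[
  \sum_t\tc_th(x_t)\le\sum_tc_tz_{1,t}+\|V\|+4aR\sqrt{W'+\|V\|}.
\]
\end{lemma}

\begin{proof}
The coordinate $V^j$ is at least $\delta_jn_j-W'$, which gives the first claim.
Multiply the regret bound of copy $j$ by $\delta_{j-1}$ and sum over $j$:
\[
  \sum_t\tc_th(x_t)
  \le\sum_t\sum_jd_{j,t}z_{j,t}+a\sum_j\delta_{j-1}\sqrt{n_j}.
\]
The double sum equals $\sum_tc_tz_{1,t}+V^{\rm gain}$. By the first claim and
\eqref{eq:delta}, the last term is at most $4aR\sqrt{W'+\|V\|}$.
\end{proof}

\paragraph{The certificate.}
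The rounded residuals are multiaccurate, and they stay close to the true
residuals in the two sums that the later arguments use.

\begin{theorem}[Rounded multiaccuracy]
\label{thm:certificate}
On every adaptive sequence, Algorithm~\ref{alg:cascade} satisfies
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\sup_{h\in\calH}|\sum_t\tc_th(x_t)|\le78a(1+W)^{\alpha}$;
\item $\bigl|\sum_t|\tc_t|-W\bigr|\le8\sqrt{1+W}$;
\item $\sum_t(\tc_t^{\,2}-c_t^2)\le(1+W)^{\alpha}$;
\item $|\tc_t-c_t|\le4^{-2^k}$ on every round.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a phase with budget $B$. Its mass satisfies $W'\le B+1\le2B$. The chosen
seed does at least as well as a uniform seed does on average, so by
Lemma~\ref{lem:one-round} round $t$ increases $\|V\|^2$ by at most $2|c_t|$. Hence
$\|V\|\le2\sqrt B$ and $W'+\|V\|\le4B$. Summing over the phase,
Lemma~\ref{lem:phase} and the mass coordinate give
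\[
  \sum_t\bigl(\tc_th(x_t)-c_tz_{1,t}\bigr)\le2\sqrt B+16aB^\alpha\le18aB^\alpha,
  \qquad
  \Bigl|\sum_t(|\tc_t|-|c_t|)\Bigr|\le2\sqrt B.
\]
Since $(2\alpha-1)(2^k-1)=1-\alpha$, the last threshold satisfies
\[
  \delta_k=4^{1-k}\,4^{-2^k}B^{\alpha-1}\le4^{-2^k}B^{\alpha-1}.
\]
With Lemma~\ref{lem:round}(i) this proves (iv). The same lemma gives
$\tc_t^{\,2}-c_t^2\le\delta_k^2\one\{\tc_t\ne0\}$. The phase therefore contributes
at most $\delta_k^2n_k\le4\delta_kB\le B^\alpha/4$ to (iii).

If the last phase has budget $B$, the earlier phases have total mass at least
$B-1$. Thus $B\le1+W$, and for $\beta\ge1/2$ the $\beta$th powers of all budgets
sum to at most $4(1+W)^\beta$. Adding over phases proves (ii) and (iii), and gives
\[
  \sum_t\tc_th(x_t)\le\sum_tc_tz_{1,t}+72a(1+W)^\alpha.
\]
Lemma~\ref{lem:rule} bounds the first sum on the right by $6\sqrt{1+W}$. Applying
this to both $h$ and $-h$ proves (i).
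\end{proof}

\section{Main guarantees}
\label{sec:guarantees}

Section~\ref{sec:span} derives both boosting guarantees for every $k$.
Section~\ref{sec:full} shows that $\log_2\log_2T$ copies make the rounding
negligible. Section~\ref{sec:random} trades the extra copies for random seeds.

\subsection{Span regret and weak-to-strong boosting}
\label{sec:span}

\begin{theorem}[Guarantees with $k$ copies]
\label{thm:span}
On every adaptive binary sequence, the Cascade Booster satisfies the following.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every $\Lambda\ge1$ and $f\in\spanop_\Lambda(\calH)$,
\[
  Q-L_f\le1200\,a\Lambda\,(1+L_f)^{\alpha_k}+(1200\,a\Lambda)^{2+1/(2^k-1)}.
\]
\item If the $(\rho,\gamma)$-smooth weak-learning condition holds, then
\[
  Q\le W\le\max\bigl\{2\rho T+1,\ (172a/\gamma)^{2+1/(2^k-1)}\bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $e_t=\tc_t-c_t$. The identity in \eqref{eq:regret} and the inequality
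$-2e_tg_t-g_t^2\le e_t^2$ give
\[
  Q-L_f\le\sum_t\tc_t\bigl(f(x_t)-\mu_t\bigr)+\sum_te_t^2.
\]
For binary outcomes, $\sigma_tc_t=|c_t|$ and $\sigma_t\tc_t=|\tc_t|$. Using
$\mu_t=\sigma_t-2c_t$, we get $e_t\mu_t=|\tc_t|-|c_t|-2e_tc_t$. Hence
\[
  Q-L_f\le\sum_t\tc_tf(x_t)-\sum_tc_t\mu_t
  -\sum_t(|\tc_t|-|c_t|)+\sum_t(\tc_t^{\,2}-c_t^2).
\]
By Theorem~\ref{thm:certificate} and Lemma~\ref{lem:rule}, the right side is at
most $(78a\Lambda+12+8+1)(1+W)^\alpha$. By \eqref{eq:WQ} and $13^{2/3}<6$, this is
at most $600a\Lambda(1+Q)^\alpha$. Now apply \eqref{eq:solve}, noting that
$1/(1-\alpha)=2+1/(2^k-1)$. If $1+Q\le2(1+L_f)$, the first term in (i) bounds the
regret. Otherwise the second term bounds $Q$ itself.

For (ii), use the weights $w_t=|\tc_t|\in[0,1]$, for which $w_t\sigma_t=\tc_t$.
Either $\sum_tw_t<\rho T$, or the weak-learning condition and
Theorem~\ref{thm:certificate}(i) give $\gamma\sum_tw_t\le78a(1+W)^\alpha$. In both
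cases Theorem~\ref{thm:certificate}(ii) yields
$W\le\rho T+(86a/\gamma)(1+W)^\alpha$. Apply \eqref{eq:solve}.
\end{proof}

\subsection{Recovering the second-order certificate}
\label{sec:full}

\begin{corollary}[Doubly logarithmic ensembles suffice]
\label{cor:full}
If $T\ge4$ and $k\ge\log_2\log_2T$, then on every adaptive binary sequence the
Cascade Booster satisfies
\[
  \sup_{h\in\calH}\Bigl|\sum_tc_th(x_t)\Bigr|\le600a(\sqrt Q+1),
  \qquad
  \Bigl|\sum_tc_t\mu_t\Bigr|\le8(\sqrt Q+1).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:certificate}(iv) gives $\sum_t|\tc_t-c_t|\le1$. Since
$\alpha-1/2\le2^{-k-1}\le1/(2\log_2T)$ and $1+W\le T^2$, we have
$(1+W)^\alpha\le2\sqrt{1+W}$. By Theorem~\ref{thm:certificate}(i) and
\eqref{eq:WQ}, the supremum is at most $156a\sqrt{13(1+Q)}+1$. The second
inequality is Lemma~\ref{lem:rule}.
\end{proof}

This is the conclusion of Theorem~3.3 of \citet{NR26}, with $A_H=600a$ and
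$B_H=1200a$ in their notation. Their span, hard-core, and weak-to-strong results
(their Section~4) use only that conclusion, so all of them hold for the Cascade
Booster.

\subsection{A randomized booster with one copy}
\label{sec:random}

Copies $2,\ldots,k$ affect the forecasts only through the choice of seed. If the
seed is random, they need not be run. The resulting booster gives the answer of a
single copy to the defensive rule. After seeing $Y_t$, it draws a fresh uniform
$\xi_t$ and updates the copy with $[c_t]_{1/16,\xi_t}$, unless this is zero. The
other copies remain in the analysis, where they control the sampling error
uniformly over $\calH$.

\begin{theorem}[Randomized certificate]
\label{thm:random}
For binary outcomes chosen by any adaptive adversary, even one that sees past
seeds, this booster satisfies
\[
  \E\sup_{h\in\calH}\Bigl|\sum_tc_th(x_t)\Bigr|
  \le22a\sqrt{1+\E W}\le80a\sqrt{1+\E Q}.
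\]
With $\bar L=\E\inf_{f\in\spanop_\Lambda(\calH)}L_f$, it follows that
$\E Q\le\bar L+O(a\Lambda\sqrt{\bar L}+a^2\Lambda^2)$. If the
$(\rho,\gamma)$-smooth weak-learning condition holds almost surely, then
$\E W\le\max\{2\rho T+1,(44a/\gamma)^2\}$.
\end{theorem}

\begin{proof}
Take $R=2$, so that $\delta_1=1/16$, and take $k$ with $\delta_k\le1/T$. Imagine
running all $k$ copies in a single phase with the booster's seeds. The first copy
is the one that is actually run. Lemmas~\ref{lem:phase} and~\ref{lem:rule} give,
on every sample path,
\[
  \sup_{h\in\calH}\Bigl|\sum_tc_th(x_t)\Bigr|
  \le1+(4\sqrt W+4)+\|V\|+8a\sqrt{W+\|V\|}.
\]
The residual $c_t$ and all $k$ answers are fixed before $\xi_t$ is drawn. By
Lemma~\ref{lem:one-round}, $V$ is a sum of martingale differences and
$\E\|V\|^2\le2\E W$. Thus $\E\|V\|\le\sqrt{2\E W}\le1+\E W$. By Jensen's
inequality, the right side above has expectation at most
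$(9+\sqrt2+8\sqrt2\,a)\sqrt{1+\E W}$. With \eqref{eq:WQ}, this proves the
certificate.

Combining it with \eqref{eq:regret} and Lemma~\ref{lem:rule} gives
$\E Q\le\bar L+92a\Lambda\sqrt{1+\E Q}$. Applying the weak-learning condition to
$w_t=|c_t|$ gives $\E W\le\rho T+(22a/\gamma)\sqrt{1+\E W}$. Both consequences now
follow from \eqref{eq:solve}.
\end{proof}

\section{Matching lower bounds}
\label{sec:lower}

All our hard examples are \emph{small instances}. The contexts are $x_t=t$, the
outcomes are a fixed sequence, the class is $\{\pm1,\pm h\}$ for one function
$h:[T]\to[-1,1]$, and the oracle is first-order with constant $20$.

\subsection{Concealing a hypothesis from the booster}

The \emph{blind oracle} ignores contexts and runs projected gradient ascent on a
scalar:
\[
  z_1=0,\qquad z_{s+1}=\Pi_{[-1,1]}\bigl(z_s+b_s/\sqrt s\bigr).
\]
A \emph{blind run} is an execution of the booster with this oracle on the contexts
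$x_t=t$. For $w\in[-1,1]^n$, let $\TV(w)=\sum_{s<n}|w_{s+1}-w_s|$. The tracking
argument of \citet{Z03}, recalled in Appendix~\ref{app:tracking}, gives
\begin{equation}
\label{eq:tracking}
  \sum_{s=1}^nb_s(w_s-z_s)\le\bigl(3+2\TV(w)\bigr)\sqrt n.
\end{equation}

\begin{definition}[Concealment]
A function $h:[T]\to[-1,1]$ is \emph{concealed} in a run if, for every history
$(t_1,b_1),\ldots,(t_n,b_n)$ that any copy ever holds, there is $w\in[-1,1]^n$
with
\[
  \TV(w)\le2
  \qquad\text{and}\qquad
  \sum_{s=1}^n|h(t_s)-w_s|\le6\sqrt n.
\]
\end{definition}

\begin{lemma}[Concealed hypotheses give valid instances]
\label{lem:conceal}
For every $h:[T]\to[-1,1]$ there is a first-order oracle $\mathcal O_h$ for
$\{\pm1,\pm h\}$, with constant $20$, that has the following property. Any blind
run in which $h$ is concealed is unchanged when $\mathcal O_h$ replaces the blind
oracle.
\end{lemma}

\begin{proof}
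Let $\mathcal O_h$ follow the blind oracle until the first prefix of its history,
of length $n_0$, on which the regret against $\{\pm1,\pm h\}$ exceeds
$13\sqrt{n_0}$. After that prefix, it starts projected gradient ascent on the unit
$\ell_1$ ball of $\R^2$, with features $(1,h(x))$ and steps $1/\sqrt s$. The ball
has diameter $2$ and the gradients have norm at most $\sqrt2$, so this stage has
regret at most $4\sqrt n$ \citep[Theorem~1]{Z03}. One update adds at most $2$ to
the regret. On every history the total is therefore at most
$13\sqrt n+2+4\sqrt n\le20\sqrt n$.

Suppose $h$ is concealed. On every history that is held, \eqref{eq:tracking}
applied to $\pm w$ and to $\pm1$ bounds the blind oracle's regret by
$(3+4+6)\sqrt n$. Every prefix of a held history was itself held earlier. Thus
$\mathcal O_h$ never enters its second stage during the run.
\end{proof}

Next we choose labels on which a blind run gains essentially nothing over a
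constant forecast.

\begin{lemma}[Unpredictable rare labels]
\label{lem:labels}
Let $0<\eps\le1/2$ and $L=\eps T\ge4$. For every deterministic booster there are
binary labels for which the blind run satisfies
\[
  \frac L2\le N:=\sum_tY_t\le\frac{3L}2,
  \qquad
  \frac L8\le Q_0:=\sum_t(Y_t-\eps)^2\le2L,
  \qquad
  Q\ge Q_0-8.
\]
\end{lemma}

\begin{proof}
Let $D_t=\sum_{s\le t}(Y_s-\eps)$ and $\lambda=4/L$. Set $Y_t=1$ exactly when
$p_t\le\eps-\lambda D_{t-1}$. This forces $Y_t=0$ when $D_{t-1}\ge L/4$, and
$Y_t=1$ when $D_{t-1}\le-L/4$. Hence $|N-L|=|D_T|\le L/4+1\le L/2$. The bounds on
$Q_0$ follow from $N/4\le Q_0\le N+\eps L$. By construction,
$(p_t-\eps+\lambda D_{t-1})(Y_t-\eps)\le0$. Therefore
\[
  Q-Q_0\ge-2\sum_t(p_t-\eps)(Y_t-\eps)
  \ge2\lambda\sum_tD_{t-1}(Y_t-\eps)
  =\lambda(D_T^2-Q_0)\ge-8.\qedhere
\]
\end{proof}

\subsection{The regret exponent is optimal}

\begin{theorem}[Lower bound for $k$ copies]
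\label{thm:lower}
Let $k\ge1$, $L\ge162$, and $T\ge12L^{3/2}$. For every deterministic $k$-copy
booster there is a small instance with binary outcomes on which
\[
  L_h\le2L
  \qquad\text{and}\qquad
  Q-L_h\ge\frac{L^{\alpha_k}}{15}-8.
\]
\end{theorem}

\begin{proof}
Fix the labels and the blind run of Lemma~\ref{lem:labels} with $\eps=L/T$. Write
$\alpha=\alpha_k$ and set
\[
  \theta=\frac{N^{\alpha-1}}9,\qquad X=N^{2\alpha-1}\ge1.
\]
Since $81\le N\le3L/2$ and $\alpha>1/2$, we have $\theta N\ge1$ and
$\eps\le1/(12\sqrt L)\le\theta\le1/9$. Also $2\alpha-1=1/(2^{k+1}-1)$, so
$X^{2^k}=N^\alpha$.

Partition $[T]$ into intervals, called \emph{windows}, each containing at most
$\lceil2\theta N\rceil\le3\theta N$ positive labels. This can be done with at most
$1/(2\theta)+1\le1/\theta$ windows.

\emph{Step 1: constructing the hypothesis.}
Fix a window $J$. Let $F_{i,J}$ be the set of rounds in $J$ on which copy $i$ is
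updated, whether or not it is reset in between. Initialize $U_J$ to be the set of
positive rounds in $J$. As long as some copy $i$ that has not yet been absorbed
satisfies
\begin{equation}
\label{eq:absorb}
  |F_{i,J}|<\theta\,|F_{i,J}\cap U_J|^2,
\end{equation}
\emph{absorb} it by adding $F_{i,J}$ to $U_J$. This stops after at most $k$ steps.
Using the final sets, define
\[
  U=\bigcup_JU_J,\qquad q=\eps+\theta\one_U,\qquad h=2q-1.
\]

\emph{Step 2: the size of $U$.}
Follow the quantity $u=\theta|U_J|$ through the process. Initially
$2u\le6\theta^2N=2X/27$. Condition \eqref{eq:absorb} implies both $u>1$ and
$\theta|F_{i,J}|<u^2$. An absorption therefore replaces $u$ by at most
$u+u^2\le2u^2$; that is, it at most squares $2u$. After $j$ absorptions,
\[
  u\le\tfrac12(2X/27)^{2^j}\le X^{2^j}/27.
\]
Since $j\le k$, every window has $u\le N^\alpha/27=\theta N/3$. Summing over
windows gives
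\begin{equation}
\label{eq:size}
  \theta|U|\le N/3.
\end{equation}
If some copy is not absorbed in $J$, then $j\le k-1$ and $u\le N^{\alpha/2}$.
Because $\alpha\le2/3$, such a window satisfies
\begin{equation}
\label{eq:local}
  \theta^2|U_J|=\theta u\le N^{3\alpha/2-1}\le1.
\end{equation}

\emph{Step 3: the hypothesis is concealed.}
Consider a history of length $n$ held by copy $i$. Put $w_s=2(\eps+\theta)-1$ if
its $s$th context lies in a window where $i$ was absorbed, and $w_s=2\eps-1$
otherwise. The contexts increase along the history, and there are at most
$1/\theta$ windows. Hence $\TV(w)\le2$.

In windows where $i$ was absorbed, $F_{i,J}\subseteq U$, so $h$ and $w$ agree. For
each other window $J$, let $y_J$ be the number of contexts of the history that lie
in $U_J$. Then
\[
  \sum_s|h(t_s)-w_s|=2\theta\sum_Jy_J.
\]
For any one such window, $y_J\le\min\{n,|U_J|\}$, so \eqref{eq:local} gives
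$\theta y_J\le\theta\sqrt{n|U_J|}\le\sqrt n$. We use this for the first and last
windows that the history meets.

The history consists of all updates of copy $i$ during some interval of time. It
therefore contains all of $F_{i,J}$ for each window $J$ strictly between those two.
When $i$ is not absorbed there, \eqref{eq:absorb} fails for the final set $U_J$, so
$\theta y_J^2\le|F_{i,J}|$. By Cauchy--Schwarz, these intermediate windows
contribute
\[
  \theta\sum_Jy_J
  \le\theta\Bigl(\frac1\theta\sum_Jy_J^2\Bigr)^{1/2}
  \le\Bigl(\sum_J|F_{i,J}|\Bigr)^{1/2}\le\sqrt n.
\]
In total, $\sum_s|h(t_s)-w_s|\le6\sqrt n$. By Lemma~\ref{lem:conceal}, the blind
run is the booster's run on a small instance containing $h$.

\emph{Step 4: the regret.}
The set $U$ contains all $N$ positive rounds. Using $\eps\le\theta$ and
\eqref{eq:size},
\[
  Q_0-L_h=2\theta N-(2\eps\theta+\theta^2)|U|
  \ge2\theta N-3\theta^2|U|
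  \ge\theta N=\frac{N^\alpha}9\ge\frac{L^\alpha}{15}.
\]
Both claims follow, since $Q_0\le2L$ and $Q\ge Q_0-8$.
\end{proof}

\begin{corollary}[Doubly logarithmic ensembles are necessary]
\label{cor:copies}
Let $K\ge1$. If a deterministic $k$-copy booster guarantees
$Q-L_h\le K\sqrt{1+L_h}$ on all small binary instances of horizon $T\ge4$, then
\[
  k\ge\log_2\log_2T-\log_2\log_2(36K)-O(1).
\]
\end{corollary}

\begin{proof}
We may assume that $L=(T/12)^{2/3}\ge162$. Theorem~\ref{thm:lower} gives
$L^{\alpha_k}/15-8\le K\sqrt{3L}$, and hence $L^{\alpha_k-1/2}\le36K$. Use
$\alpha_k-1/2\ge2^{-k-2}$ and take logarithms twice.
\end{proof}

\subsection{One copy cannot provide both boosting rates}

A single copy faces a choice. To expose a small edge, its history must contain a
high proportion of the rare label. But the rounds in such a history then define a
good predictor that is concealed from it.

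\begin{theorem}[One-copy dichotomy]
\label{thm:one}
Let $0<\gamma\le1$, $0<\eps\le1/2$, and $4/\eps\le T\le1/(\gamma^2\eps^2)$. For
every deterministic one-copy booster there is a small binary instance on which one
of the following holds.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The $(\rho,\gamma)$-smooth weak-learning condition holds for every $\rho$,
  and $Q\ge\eps T/8-8$.
\item The regret satisfies $Q-L_h\ge6/\gamma^2-8$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix the labels and the blind run of Lemma~\ref{lem:labels}. For a history held
during the run, let $n$ be its length and $\ell$ its number of positive rounds.

Suppose first that $\gamma\ell\le3\sqrt n$ for every such history. Then
$h(t)=\gamma\sigma_t$ is concealed, as witnessed by the constant sequence
$w_s=-\gamma$. It has edge $\gamma$ under every nonzero reweighting, and
$Q\ge Q_0-8\ge\eps T/8-8$. This is (i).

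Otherwise, some history has $\ell^2/n>9/\gamma^2$. Let $U$ be its set of rounds and
let $\pi=\ell/n$. Since $\ell\le3\eps T/2$,
\[
  \pi>\frac9{\gamma^2\ell}\ge\frac6{\gamma^2\eps T}\ge6\eps.
\]
Let $q$ equal $\pi$ on $U$ and $\eps$ elsewhere, and put $h=2q-1$. There is only one
copy, so every held history is a prefix of the chosen one, an extension of it, or
disjoint from $U$. Thus $h$ changes value at most once along each history, and
$w_s=h(t_s)$ shows that it is concealed. As $\pi$ is the mean label on $U$,
\[
  Q_0-L_h=n(\pi-\eps)^2\ge\frac{25}{36}\cdot\frac{\ell^2}n\ge\frac6{\gamma^2}.
\]
This gives (ii). In both cases Lemma~\ref{lem:conceal} supplies the oracle.
\end{proof}

\begin{corollary}[The slow rate is forced]
\label{cor:one}
Let $K\ge1$, $0<\eps\le1/2$, $0<\gamma\le\eps/K$, and
$128/\eps\le T\le1/(\gamma^2\eps^2)$. Suppose a deterministic one-copy booster
guarantees $Q-L_h\le K\sqrt T$ on all small binary instances of horizon $T$. Then
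on some instance where every reweighting has edge at least $\gamma$, its Brier
score and randomized error are both at least $\eps/16$.
\end{corollary}

\begin{proof}
Here $K\sqrt T\le1/\gamma^2<6/\gamma^2-8$, which excludes alternative (ii).
Alternative (i) gives $W/T\ge Q/T\ge\eps/8-8/T\ge\eps/16$.
\end{proof}

For example, when $\gamma$ is a small constant times $T^{-1/4}$, such a booster has
error $\Omega(T^{-1/4})$. A second-order oracle gives $O(T^{-1/2})$. This particular
gap closes with one more copy.

\begin{proposition}[Two copies give both rates]
\label{prop:two}
There is a deterministic two-copy booster for binary outcomes with
$Q-L_f=O(a\Lambda\sqrt T)$ for all $f\in\spanop_\Lambda(\calH)$, and with
$W=O(\rho T+a^2/\gamma^2)$ whenever the $(\rho,\gamma)$-smooth weak-learning
condition holds.
\end{proposition}

Each copy is assigned one guarantee; see Appendix~\ref{app:two}.

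\section{Related work}
\label{sec:related}

\paragraph{Defensive and online boosting.}
The closest work is \citet{NR26}. We take from it the problem, the target
guarantees, and Lemma~\ref{lem:rule}, which builds on defensive forecasting
\citep{VTS05}. Online gradient boosting \citep{BHKL15} uses ensembles of ordinary
no-regret learners, and its bounds involve their regret over the full horizon.
\citet{BKL15} prove lower bounds on ensemble size and sample complexity for weak
learners that promise an edge over random guessing. Their hard learner uses its
allowed excess loss to remain uninformative, as ours does. In our model the
permitted regret depends on which rounds the booster sends, so the hard hypothesis
has to be built from the booster's update schedule. We know of no earlier
black-box separation between first-order and second-order oracles.

\paragraph{Second-order regret.}
Second-order algorithms are known for experts \citep{CMS07} and for decision sets
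with a suitable regularizer \citep{OP18}. Work on martingale type and optimal
regularizers connects worst-case rates to the geometry behind such bounds
\citep{SST11,RS17,GSJ24}. Those results design a new learner from knowledge of the
class. Our booster has only the answers of a given learner. Indeed, our hard classes
have four elements and are easy to learn once they are known.

\paragraph{Sampling in place of weights.}
Replacing importance weights by rejection sampling is standard \citep{ZLA03}, and
\citet{BKL15} use it in online boosting. The update in Section~\ref{sec:random} is
an instance of that idea. What we add there is a bound uniform over $\calH$, derived
from the oracle's regret alone. For binary classes, \citet{ABDMNY21} relate uniform
sampling against adaptive adversaries to online learnability through Littlestone
dimension. The mistake-driven copy in Proposition~\ref{prop:two} follows the
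conservative learners of \citet{L88}.

\paragraph{Derandomization.}
The seed rule is the method of conditional expectations with a quadratic potential,
as in online vector balancing \citep{S77}. Thinning a sample in stages is familiar
from deterministic constructions of $\eps$-approximations \citep{C00}, and the
telescoping sum of coupled approximations resembles multilevel Monte Carlo
\citep{G08}. In the cascade, the test functions are unavailable and a copy of the
oracle certifies each stage.

\paragraph{Other doubly logarithmic tradeoffs.}
\citet{LH22} use $O(\log\log T)$ learners with different lifetimes to approach
optimal interval regret. Their copies cover time scales, whereas ours cover
coefficient sizes for a fixed comparator. Exponents of the form $1/(2-2^{-k})$ also
arise from a squaring recursion in batched bandits \citep{PRCS16,GHRZ19}, where the
limited resource is the number of batches.

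\appendix

\section{Deferred proofs}

\subsection{The defensive rule}
\label{app:rule}

We use the following scalar learner \citep[Lemma~2.5]{NR26}. It outputs
$\lambda_t\in[-1,1]$, then receives $g_t\in[-2,2]$, and guarantees
$\sum_t(\lambda-\lambda_t)g_t\le4(\sum_tg_t^2)^{1/2}+8$ for all $\lambda\in[-1,1]$.

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
Run two scalar learners, with outputs $\lambda_t$ and $\vartheta_t$, and let
\[
  F_t(\mu)=(1+\lambda_t)z_t+(1-\lambda_t)\vartheta_t\mu.
\]
Let $\mu_t$ be a zero of $F_t$ in $[-1,1]$ if there is one, and the constant sign of
$F_t$ on that interval otherwise. Then $F_t(\mu_t)c_t\le0$ for every outcome. Send
$(z_t-\vartheta_t\mu_t)c_t$ to the first learner and $2\mu_tc_t$ to the second. Both
have magnitude at most $2|c_t|$, so each learner has regret at most $8\sqrt Q+8$.
Comparing the first learner with $\pm1$ bounds both $2\sum_tz_tc_t$ and
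$2\sum_t\vartheta_t\mu_tc_t$ by this quantity. Comparing the second with $\pm1$ then
gives $2|\sum_t\mu_tc_t|\le16\sqrt Q+16$.
\end{proof}

\subsection{Tracking by the blind oracle}
\label{app:tracking}

\begin{proof}[Proof of \eqref{eq:tracking}]
Set $w_{n+1}=w_n$ and $\Delta_s=(z_s-w_s)^2\in[0,4]$. Projection does not increase
the distance to $w_s$, and $(z_{s+1}-w_s)^2\ge\Delta_{s+1}-4|w_{s+1}-w_s|$. Hence
\[
  b_s(w_s-z_s)\le\frac{\sqrt s}2(\Delta_s-\Delta_{s+1})
  +2\sqrt s\,|w_{s+1}-w_s|+\frac1{2\sqrt s}.
\]
Over $s\le n$, the three terms sum to at most $2\sqrt n$, $2\sqrt n\TV(w)$, and
$\sqrt n$.
\end{proof}

\subsection{Both rates from two copies}
\label{app:two}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
The first copy advises its own defensive rule and is updated on every round with
that rule's residual. Let $\mu'_t$ be the resulting signed forecasts and $Q'$ their
loss. By \eqref{eq:regret} and Lemma~\ref{lem:rule}, $Q'-L_f=O(a\Lambda\sqrt T)$.

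Let $\mu''_t\in\{\pm1\}$ be the sign of the second copy's answer, with ties broken
toward $1$. Update this copy with $\sigma_t$ only when $\mu''_t\ne\sigma_t$. Suppose
this happens on $M$ rounds. The copy's gain on each of them is nonpositive, so
$\sum_t\sigma_th(x_t)\le a\sqrt M$ over these rounds for every $h$. Applying the
weak-learning condition to their indicator gives $M\le\max\{\rho T,a^2/\gamma^2\}$.

The final forecast comes from another defensive rule, with advice
$\frac{1+\lambda_t}2\mu'_t+\frac{1-\lambda_t}2\mu''_t$. Here $\lambda_t$ is the
output of a scalar learner that receives $c_t(\mu'_t-\mu''_t)/2$. Its regret is at
most $4\sqrt Q+8$. By \eqref{eq:regret} and Lemma~\ref{lem:rule},
\[
  Q\le\min\{Q',M\}+16\sqrt Q+20.
\]
Thus $Q\le Q'+O(\sqrt T)$ and $Q=O(1+M)$. Finally, \eqref{eq:WQ} gives $W=O(1+M)$.
\end{proof}

\section{Repeated updates within a round}
\label{app:repeat}

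Extend Definition~\ref{def:booster} so that each copy may be updated up to $m$ times
on the current context, with a fresh query before each update.

\begin{proposition}[Dependence on the update limit]
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Theorem~\ref{thm:lower} holds with regret at least $L^{\alpha_k}/(15m)-8$, and
  Corollary~\ref{cor:copies} holds with $Km$ in place of $K$ in its conclusion.
\item If $m$ is unrestricted, a deterministic two-copy booster that knows $T$
  satisfies the inequalities of Corollary~\ref{cor:full}, up to an absolute constant
  factor.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), construct $U$ as before, and use $q=\eps+(\theta/m)\one_U$. In Step~3,
replace $\theta$ by $\theta/m$ in the definition of $w$, and let $y_J$ count distinct
contexts. Each context occurs at most $m$ times, so
$\sum_s|h(t_s)-w_s|\le2\theta\sum_Jy_J$. The history is at least as long as its
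number of distinct contexts, so the rest of Step~3 applies. Step~4 gives
$Q_0-L_h\ge(\theta/m)(2N-3\theta|U|)\ge\theta N/m$.

For (ii), give the first copy's answer $z_t$ to the defensive rule. After seeing
$c_t$, let $y_t$ be $|c_t|$ rounded down to a multiple of $1/T$. Start a walk at
$y=y_t$. While $0<y<1$, query the second copy at $x_t$ to get $z'$, and form
\[
  v=\tfrac1T\bigl(\sgn(c_t)(z_t-z'),\ 1,\ 1-2y\bigr).
\]
Choose $\zeta\in\{\pm1\}$ with $\zeta\langle V,v\rangle\le0$, where $V\in\R^3$ starts
at zero and persists across rounds. Add $\zeta v$ to $V$, add $\zeta/T$ to $y$, and
update the second copy with $-\zeta\sgn(c_t)$. If the walk ends at $1$, update the
first copy with $\sgn(c_t)$.

Let $\tau T^2$ be the total number of steps so far. Then $\|V\|^2\le6\tau$. A step
changes $y(1-y)$ by $\zeta(1-2y)/T-1/T^2$, and the walk of round $t$ can lower this
quantity by at most $y_t$. Hence $\tau\le W+\sqrt{6\tau}$, where $W$ is the mass so
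far. This gives $\tau\le2W+6$, so every walk ends. The first copy has
$n_1=\sum_ty_t+V_2\le W+\sqrt{6\tau}$ updates.

Add the first copy's regret bound to $1/T$ times the second's. The combined
coefficient of $h(x_t)$ is $\sgn(c_t)y_t$, and the combined gain is
$\sum_t\sgn(c_t)y_tz_t+V_1$. Accounting for the initial rounding,
\[
  \sum_tc_t\bigl(h(x_t)-z_t\bigr)\le2+V_1+a\sqrt{n_1}+a\sqrt\tau=O(a\sqrt{1+W}).
\]
Lemma~\ref{lem:rule} and \eqref{eq:WQ} complete the proof.
\end{proof}

\section{Extension to real-valued outcomes}
\label{app:real}

Now let $Y_t\in[0,1]$. With a second-order oracle, the Defensive Booster still has
bounded cumulative loss when $L_f=0$ \citep[Proposition~D.1]{NR26}. Inequality
\eqref{eq:WQ} can fail for such outcomes, and a first-order oracle then costs a
logarithmic factor. We return to one update per copy per round.

\begin{theorem}[The price for real outcomes]
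\label{thm:real}
Let $T\ge2$ and $k=\lceil\log_2T\rceil$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item A deterministic $k$-copy booster that knows $T$ and $a$ guarantees, for all
  $f\in\spanop_\Lambda(\calH)$,
  \[
    Q-L_f=O\bigl(a\Lambda\sqrt{L_f\log T}+a^2\Lambda^2\log T\bigr).
  \]
\item For every randomized booster, with any number of copies, there is a small
  instance with $L_h=0$ and $\E Q\ge\frac14\ln T$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), we give each copy its own coefficient scale. The difficulty is that the
advice must be chosen before the scale of the residual is known.

Number the copies $0,\ldots,k-1$ and put $s_j=2^{-j}$. Fix a round with answers
$z_0,\ldots,z_{k-1}$ and a parameter $\eta>0$. A \emph{split} of $c$ is a vector
$y\in\R^k$ with $\sum_jy_j=c$ and $|y_j|\le s_j$. Its \emph{price} is
\[
  \sum_jy_jz_j+\eta\sum_js_j^2\,\one\{y_j\ne0\}.
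\]
Suppose $s_{l+1}\le|c|\le s_l$ with $0\le l<k$, and let $i\le l$. For uniform $\xi$,
take $y_j=0$ for $j<i$, take $y_i=[c]_{s_{i+1},\xi}$, and take
$y_j=[c]_{s_{j+1},\xi}-[c]_{s_j,\xi}$ for $j>i$. By Lemma~\ref{lem:round}, this is a
split of $c$. Moreover $\E y_i=c$, the other coordinates have mean zero, and
$\Pr(y_j\ne0)\le2|c|/s_j$. So for each $i\le l$, some split has price at most
$cz_i+4\eta s_i|c|$.

Define
\[
  \underline z_l=\min_{i\le l}(z_i+4\eta s_i)-8\eta s_l,
  \qquad
  \overline z_l=\max_{i\le l}(z_i-4\eta s_i)+8\eta s_l.
\]
Taking $i=\min\{l,l'\}$ shows that $\underline z_l\le\overline z_{l'}$ for all
$l,l'$. Taking $i=l$ shows that $\underline z_l\le1$ and $\overline z_l\ge-1$. Hence
some $z\in[-1,1]$ lies in every interval $[\underline z_l,\overline z_l]$. This $z$
does not depend on $c$. Using $\underline z_l$ when $c>0$ and $\overline z_l$ when
$c<0$, we find a split of price at most
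\[
  cz+8\eta s_l|c|\le cz+16\eta c^2.
\]

On round $t$, use $\eta_t=\frac18a\sqrt k\,(1+\sum_{r<t}c_r^2)^{-1/2}$. Call the
resulting point $\widehat z_t$ and give it to the defensive rule. If $|c_t|<s_k$, make
no update; these rounds contribute at most $2$ in total to the left side below.
Otherwise take a split as above, and send $y_j/s_j$ to each copy with $y_j\ne0$. Let
$n_j$ count the updates of copy $j$. Sum the oracle bounds with weights $s_j$, and use
$\eta_t\ge\eta_T$:
\begin{align*}
  \sum_tc_t\bigl(h(x_t)-\widehat z_t\bigr)
  &\le2+16\sum_t\eta_tc_t^2+\sum_j\bigl(as_j\sqrt{n_j}-\eta_Ts_j^2n_j\bigr)\\
  &\le2+4a\sqrt{kQ}+\frac{ka^2}{4\eta_T}
  \le2+6a\sqrt{k(1+Q)}.
\end{align*}
The second line uses $\sum_tc_t^2(1+\sum_{r<t}c_r^2)^{-1/2}\le2\sqrt Q$. Now
\eqref{eq:regret} and Lemma~\ref{lem:rule} give $Q-L_f\le26a\Lambda\sqrt{k(1+Q)}$, and
\eqref{eq:solve} proves (i).

For (ii), draw independent uniform signs $\zeta_t$, and set $h(t)=\zeta_t/\sqrt t$ and
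$Y_t=(1+h(t))/2$. A history of length $n$ has distinct contexts, so
$\sum_s|h(t_s)|\le2\sqrt n$. Taking $w=0$ shows that $h$ is concealed in every run.
For every value of the booster's random bits, its run with $\mathcal O_h$ is therefore
the blind run, in which $p_t$ is independent of $\zeta_t$. Thus $\E c_t^2\ge1/(4t)$.
Some fixed choice of signs has $\E Q\ge\frac14\ln T$, while $L_h=0$.
\end{proof}

\end{document}
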